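# The computational limit of greedy $\ell_0$ penalized least squares for linear model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordering–selection (OS) algorithm ranks predictors by their $t$ statistics and minimizes the generalized information criterion (GIC) along the ranking. Pokarowski and Mielniczuk showed that for strong signals it can be as reliable as exhaustive GIC. We find the exact limit of this phenomenon. Suppose that the true model has at most $p^\vartheta$ of the $p$ predictors, each with noncentrality at least $2\rho\log p$ in the full model. If $\rho>(1+\sqrt\vartheta)^2$, OS is consistent whenever exhaustive GIC is. If $\rho<(1+\sqrt\vartheta)^2$, no polynomial-time selector has this property, unless the polynomial hierarchy collapses. Above the boundary we also determine what additional computation achieves. A randomized version of OS with cost $p^{\kappa+O(1)}$ misses a true model found by exhaustive GIC with probability at most $p^{-\alpha\kappa+o(1)}$, where $\alpha$ is the larger root of $(1+\alpha)(\alpha+\vartheta)=\rho\alpha$. No selector has a better slope $\alpha$, unless satisfiability of branching programs can be solved exponentially faster than by enumeration.

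## 1. Introduction

Exhaustive minimization of $\ell_0$ penalized least squares (LS) is the usual benchmark for linear model selection. It is hard in the worst case (Natarajan, 1995; Foster et al., 2015; Gupte and Vaikuntanathan, 2021). For Gaussian responses, Zhang et al. (2014) proved that the prediction risk of efficient sparse estimators must depend on a restricted eigenvalue, and Gao and Aragam (2025) transferred this bound to selection. These results concern orders of magnitude. They do not identify a signal strength at which a given algorithm can no longer be improved.

For $n>p$ a simple competitor of exhaustive search is the *ordering–selection* (OS) algorithm of Zheng and Loh (1995). Pokarowski and Mielniczuk (2013) analysed it in terms of the smallest noncentrality $\delta_p$ of a true predictor in the full model. With $t$ true predictors and unit variance, their Theorem 2 requires
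$$\delta_p>(6+4\sqrt2)\log(t(p-t)).$$
They conclude that, for a range of penalties, the greedy search is asymptotically no worse than the exhaustive one. Exhaustive search does not need $\delta_p$ to be large, so one might hope that a better efficient search would not need it either.

We show that it does, and we find the sharp constant at every polynomial sparsity level. Let $t\le p^\vartheta$ and $\delta_p\ge2\rho\log p$. The condition above holds for $\rho>(3+2\sqrt2)(1+\vartheta)$. It can be relaxed to $\rho>(1+\sqrt\vartheta)^2$ (Theorem 1), and no further for any polynomial-time selector (Theorem 2). Above this boundary we give matching upper and lower bounds on the rate at which running time reduces the error (Theorems 1 and 3). The upper bounds are unconditional. The lower bounds rest on worst-case complexity assumptions.

The curve $(1+\sqrt\vartheta)^2$ is known as the exact recovery boundary for uncorrelated predictors and for thresholding rules (Genovese et al., 2012; Gao and Stoev, 2020), and Theorem 1(i) is the standard union bound. For orthogonal designs every method fails below the curve. Our contribution is that the same curve limits all efficient methods on problems where exhaustive GIC succeeds.

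Power laws linking error and computation are known for sequential and sphere decoders (Jacobs and Berlekamp, 1967; Arıkan, 1996; Seethaler et al., 2009), where the lower bounds concern restricted types of search. Our proofs use random binning (Slepian and Wolf, 1973) and a Vandermonde identity of the kind used by Guruswami and Vardy (2005). Generating candidates by random perturbation appears in Klein (2000) and Wang et al. (2022).

Section 2 defines the selectors and the assumptions. Section 3 describes the hard designs. The main results are in Section 4, followed by remarks in Section 5. All proofs are in the Appendix.

## 2. Selection algorithms

### 2.1 The model and the excess error

Let $y=X\beta^*+\varepsilon$, where $X$ is an $n\times p$ matrix of rank $p$ and $\varepsilon\sim N(0,I_n)$. Put $T=\operatorname{supp}(\beta^*)$, $t=|T|$ and
$$\delta_p=\min_{j\in T}\ \min_{\beta:\,\beta_j=0}\|X(\beta^*-\beta)\|^2=\min_{j\in T}\frac{\beta_j^{*2}}{[(X^TX)^{-1}]_{jj}}.$$
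For a model $J$ with residual sum of squares $R_J$, let $\mathrm{GIC}(J)=R_J+r|J|$. We write $\hat T_E=T$ if $T$ is the unique minimizer of GIC over all models.

A *problem* is a triple $(X,\beta^*,r)$. For fixed $\rho>0$ and $\vartheta\in(0,1]$, the class $\mathcal M_p$ consists of the problems with
$$1\le t\le\min(p^\vartheta,p-1),\qquad \delta_p\ge2\rho\log p .$$
A *selector* is a possibly randomized function $\hat T(X,r,y)$. Its *excess error* is
$$e_p(\hat T)=\sup_{\mathcal M_p}P(\hat T_E=T,\ \hat T\ne T).$$
Thus $P(\hat T\ne T)\le P(\hat T_E\ne T)+e_p(\hat T)$ throughout $\mathcal M_p$. We denote the standard normal density by $\varphi$ and its upper tail by $\bar\Phi$.

### 2.2 Ordering–selection and its randomized version

Let $a_j$ be the $j$th column of $X(X^TX)^{-1}$, scaled to unit length. The $t$ statistics are proportional to $a_j^Ty$. The mean of $a_j^Ty$ is zero for $j\notin T$ and has modulus at least $\sqrt{\delta_p}$ for $j\in T$. The selector $\hat T_{OS}$ orders the predictors by decreasing $|a_j^Ty|$ and minimizes GIC over the initial segments.

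The selector $\hat T_\kappa$ searches a larger family. For each $k<p$ it runs $\lceil p^\kappa\rceil$ independent walks. A walk starts at $y'=y$ and repeats the following steps $p$ times.

- **Ordering.** Order the predictors by decreasing $|a_j^Ty'|$, breaking ties by index. Record the model formed by the first $k$.
- **Perturbation.** Draw a rank $i$ with probability proportional to $1/|i-k-\frac12|$, and an integer $v$ uniformly from $[-\log p,\log p]$. Replace $y'$ by $y'-va_j$, where $j$ has rank $i$.

Finally GIC, computed from the original $y$, is minimized over the recorded models. Given $X^TX$ and $X^Ty$, this takes $p^{\kappa+O(1)}$ arithmetic operations. The algorithm uses neither $\rho$ nor $\vartheta$.

### 2.3 Running time and complexity assumptions

In the lower bounds, a selector *works in time* $f(p)$ if a randomized machine computes it in $f(p)$ steps whenever $X$ and $r$ are integer and occupy at most $p^7$ bits. The machine reads binary digits of $y$ on demand.

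**(H1)** $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

If (H1) fails, the polynomial hierarchy collapses. We use the following result of Drucker (2013, Theorem 1.5). Under (H1), for every fixed $c\in(0,1)$, no randomized polynomial-time algorithm finds a satisfying assignment of every satisfiable 3-CNF formula of length $L$ with probability at least $2^{-L^c}$.

A *branching program* $\mathcal B$ on $v\in\{\pm1\}^d$ starts in a fixed state. Its $l$th step reads a prescribed coordinate $v_{i_l}$ and changes the state by a map depending on $l$ and $v_{i_l}$. The final state determines acceptance. The size $|\mathcal B|$ is the largest of $d$, the number of states and the number of steps.

**(H2)** For no $c<1$ can a randomized algorithm find, with probability at least $1/2$, an accepted input of every satisfiable $\mathcal B$ in time $2^{cd}|\mathcal B|^{O(1)}$.

This is a version of the hypothesis of Abboud et al. (2016). It follows from the randomized form of the hypothesis of Cygan et al. (2016) on CNF formulas of unbounded width. The latter remains open after the recent refutation of the exponential time hypothesis (MIT Hardness Group, 2026).

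By Valiant and Vazirani (1986), adding random parity constraints to a satisfiable program leaves exactly one accepted input with probability $\Omega(1/d)$. We call this step *isolation*. It adds $O(d^2)$ to the size.

## 3. Designs that encode a branching program

Fix $\eta\in(0,1)$, let $q\to\infty$, and put
$$D=\lceil q^\eta\rceil,\qquad p=qD,\qquad r=\lceil\sqrt{\log q}\,\rceil,\qquad\lambda=\sqrt{2\log q}.$$
The predictors form $q$ groups of size $D$. For $S\subseteq\{1,\dots,q\}$, let $T_S$ be the union of the groups in $S$.

Take a program $\mathcal B$ with $|\mathcal B|\le D^{1/5}$, an integer $1\le k\le q$, and vectors $u,h_1,\dots,h_q\in\{\pm1\}^d$. With coordinatewise products, define
$$H(U)=u\prod_{j\in U}h_j,\qquad\mathcal F=\{U:|U|=k,\ \mathcal B\text{ accepts }H(U)\}.$$

For $z\in\mathbf R^q$, call the pair $(S,z)$ *regular* if

- $|z_j|\le\lambda$ for $j\notin S$;
- $2r\le z_j^2\le q$ for $j\in S$;
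- at most $\sqrt D$ indices $j\in S$ have $|z_j|<\lambda$.

A *rival* of $S$ is a set $U\ne S$ with $|U|=|S|$ and $\sum_{j\in U}(z_j^2\vee r)>\sum_{j\in S}z_j^2-r$.

The first proposition gives a design in which the response reveals essentially only a noisy vector $z$, while exhaustive GIC also enforces membership in $\mathcal F$. Below, $\kappa_0$ is a sufficiently large absolute constant.

**Proposition 1.** *From $(\mathcal B,k,u,h)$ one can draw in time $p^{\kappa_0}$ an integer matrix $X$, with at most $3p$ rows and $O(p^6)$ bits, and an integer vector $\psi$, such that the following holds with probability at least $1-2^{-p}$. The matrix $X$ has rank $p$. For every $b\in\mathbf R^q$ with support $S\in\mathcal F$ and $\min_S|b_j|\ge1$:*

*(i) There is $\beta^*$ with support $T_S$ such that $\|X\beta^*-(b,\psi)\|\le2^{-p}$ and $\delta_p\ge(1-o(1))\min_Sb_j^2$.*

*(ii) Suppose $(S,z)$ is regular and no rival belongs to $\mathcal F$. For the response $(z,\psi+\zeta)$ with $\zeta\sim N(0,I)$, we have $\hat T_E=T_S$ with probability $1-o(1)$, uniformly.*

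Now let $b_1,\dots,b_q$ be iid, with either $b_j=0$ or $b_j^2\ge2\rho_1\log p$ for a fixed $\rho_1>\rho$. Let $S=\operatorname{supp}(b)$, let $z\sim N(b,I_q)$ given $b$, and let $P(S\mid z)$ be the posterior probability of $S$. If the length $d$ of $H(S)$ is close to the uncertainty about $S$ left by $z$, a good selector can be used to solve $\mathcal B$.

**Proposition 2.** *Suppose $\mathcal B$ accepts exactly one input $v^*$. Let $\mathcal E$ be an event determined by $(S,z)$ on which the pair is regular, $1\le|S|<p^\vartheta/D$, the number of rivals is uniformly $o(2^d)$, and $P(S\mid z)\le\pi_0$. One draw of $b$, one call of $\hat T$ and $O(p^{\kappa_0})$ further steps suffice to find $v^*$ with probability at least*
$$\frac{(1-o(1))P(\mathcal E)-e_p(\hat T)-2^{-p}}{q\,2^d\,\pi_0}-2^{-p}.$$

## 4. Error bounds

Put $\rho_*=(1+\sqrt\vartheta)^2$. For $\rho>\rho_*$ define
$$\alpha=\alpha(\rho,\vartheta)=\tfrac12\Big(\rho-1-\vartheta+\sqrt{(\rho-1-\vartheta)^2-4\vartheta}\Big).$$
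Then $(1+\alpha)(\alpha+\vartheta)=\rho\alpha$ and $\alpha>\sqrt\vartheta$. Hence $s_0=\sqrt\rho/(1+\alpha)$ lies in $(0,1)$, and for all $s$
$$(\sqrt\rho-s)^2-\vartheta=\alpha(1-s^2)+(1+\alpha)(s-s_0)^2.\tag{1}$$

### 4.1 Upper bounds

**Theorem 1.** *Let $\rho>\rho_*$. Then*

*(i) $e_p(\hat T_{OS})\to0$;*

*(ii) $e_p(\hat T_\kappa)\le p^{-\alpha\kappa+o(1)}$ for every fixed $\kappa>0$.*

Apart from the bound on $\delta_p$, nothing is assumed about the correlations between predictors.

### 4.2 Lower bounds

**Theorem 2.** *Assume (H1) and let $\rho<\rho_*$. Every selector working in polynomial time satisfies $\limsup_pe_p(\hat T)=1$. That is, along some sequence of problems from the classes $\mathcal M_p$,*
$$P(\hat T_E=T)\to1\qquad\text{and}\qquad P(\hat T=T)\to0.$$

Thus no efficient method, including Lasso screening, nonconvex penalties and stepwise search, has a better boundary than a single ordering of $t$ statistics.

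**Theorem 3.** *Assume (H2), and let $\hat T$ work in time $p^\kappa$ with $\kappa\ge\kappa_0$.*

*(i) If $\rho>\rho_*$, then $e_p(\hat T)\ge p^{-\alpha(\kappa+2)-o(1)}$ along a subsequence.*

*(ii) For every $\rho>0$ and infinitely many $p$, there is a problem in $\mathcal M_p$ with*
$$P(\hat T_E\ne T)\le e^{-p}\qquad\text{and}\qquad P(\hat T\ne T)\ge p^{-\rho(\kappa+1)-o(1)}.$$

By Theorems 1(ii) and 3(i), the best exponent of the excess error at cost $p^\kappa$ is $\alpha\kappa+O(1)$ as $\kappa\to\infty$. The transition at $\rho_*$ is discontinuous, since $\alpha\to\sqrt\vartheta>0$ as $\rho\downarrow\rho_*$.

Part (ii) concerns total errors. It shows that the comparison of greedy and exhaustive GIC by Pokarowski and Mielniczuk cannot be extended to all penalties, even if OS is replaced by any other polynomial-time selector.

## 5. Concluding remarks

Measured by $\delta_p$, OS attains the best boundary available to efficient selectors, and randomized reordering makes asymptotically optimal use of additional time.

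The lower bounds concern worst-case designs, and the ones constructed here have exponentially large condition numbers. In Theorems 2 and 3(i), exhaustive GIC succeeds with a penalty of order $\sqrt{\log p}$, while the competing selector may use any tuning. We do not know whether the boundary changes if the condition number must be polynomial, or if the benchmark penalty must exceed $2\log p$. The case $\rho=\rho_*$ is also left open.

## Appendix A

Throughout, $p$ and $q$ are sufficiently large.

### A.1 Proofs for Section 3

**A network for $\mathcal F$.** Let $P_l^\pm$ be the $0$–$1$ transition matrices of step $l$ of $\mathcal B$. On input $H(U)$, let $\mathbf s_l$ be $2^l$ times the indicator vector of the state after step $l$. Then
$$\mathbf s_l=(P_l^++P_l^-)\mathbf s_{l-1}+u_{i_l}(P_l^+-P_l^-)\Big(\prod_{j\in U}h_{j,i_l}\Big)\mathbf s_{l-1}.$$

We express this recursion as a layered network with nodes $g=2,\dots,m$. Node $g$ carries signs $\chi_{gj}$, and its output is its input times $\prod_{j\in U}\chi_{gj}$. Layer $l$ has two nodes for each entry of $\mathbf s_{l-1}$. Both take that entry as input; one has all signs equal to $1$ and the other has signs $h_{j,i_l}$. The last layer is the single node $m$. Its signs are $1$, and its input is the sum of the final entries at rejecting states.

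Inputs in the first layer are $0$ or $1$. Every other input is a fixed combination of outputs of the preceding layer, with integer coefficients of modulus at most $2$. A $k$-set $U$ belongs to $\mathcal F$ exactly when node $m$ outputs zero. We add a separate node $g=1$ with all signs $1$. Note that $m\le\sqrt D$.

**Linear equations.** Index the predictors by $(j,l)$ with $1\le j\le q$ and $0\le l<D$, and write
$$\beta_{jl}=\sum_{g=0}^{D-1}c_{gj}\binom lg .\tag{2}$$
The $c_{gj}$ are finite differences, hence integer linear forms in $\beta$. Put $c_g=(c_{gj})_{j\le q}$. For $1\le g\le m$ and a polynomial $f$, let
$$\mathcal L_g(f)=\sum_jc_{gj}f(j\chi_{gj}).$$
Set $M=2^{p^4}$ and consider the $km+1$ equations
$$\mathcal L_g(1)=\mathrm{in}_g,\qquad\mathcal L_g(x^i)=0\quad(1\le i<k),\qquad\mathcal L_m(x^k)=0.\tag{3}$$
Here $\mathrm{in}_1=M^{-3}$. In the first layer, $\mathrm{in}_g$ is $M^{-5}$ times the input of $g$. In later layers, $\mathrm{in}_g$ is the combination prescribed by the network, with the output of each node $g'$ replaced by $\mathcal L_{g'}(x^k)$.

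Write (3) as $A\beta=a$ and define
$$\Psi\beta=(M^2c_1;\ M^4c_2,\dots,M^4c_m;\ M^6c_{m+1},\dots,M^6c_{D-1};\ M^6A\beta),\qquad\psi_0=(0;\ M^6a).$$
Both $\Psi$ and $\psi_0$ are integer and have $N\le2p$ rows. The kernel of $\Psi$ consists of the vectors that are constant on each group.

For a model $J$, let $n_j$ be the number of its predictors in group $j$. Call the group *full* if $n_j=D$. We write $x\lesssim w$ for $|x|\le2^{O(p^3)}w$.

**Lemma 1.** *(a) If $b$ is supported on $S\in\mathcal F$, there is $\beta^*$ vanishing outside $T_S$ with $c_0=b$, $\beta^*_{jl}-b_j\lesssim M^{-3}$ and $\|\Psi\beta^*-\psi_0\|\lesssim M^{-1}$.*

*(b) Suppose $\beta$ is supported on $J$ and $\|\Psi\beta-\psi_0\|\le2^p$. Then*

1. *$c_{0j}\lesssim M^{-2}$ for every group that is not full;*
2. *at least $k$ groups have $n_j\ge D-1$;*
3. *if $U=\{j:n_j\ge D-m\}$ has exactly $k$ elements, then $U\in\mathcal F$.*

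**Proof.** Suppose $c_g$ is supported on a $k$-set $U$ and $\mathcal L_g(x^i)=0$ for $1\le i<k$. Applying $\mathcal L_g$ to $\prod_{j\in U}(x-j\chi_{gj})$ gives
$$\mathcal L_g(x^k)=\omega_U\Big(\prod_{j\in U}\chi_{gj}\Big)\mathcal L_g(1),\qquad\omega_U=(-1)^{k-1}\prod_{j\in U}j.\tag{4}$$

(a) For each $g$ the points $j\chi_{gj}$ are distinct, so the first $k$ equations in (3) form an invertible Vandermonde system on $S$. Solve these systems layer by layer. By (4), for $g$ in layer $l$, the value $\mathcal L_g(x^k)$ is $M^{-5}\omega_S^l$ times the output of $g$. The last equation therefore holds as well. Cramer's rule gives $\|c_1\|\lesssim M^{-3}$ and $\|c_g\|\lesssim M^{-5}$ for $2\le g\le m$. Take $c_0=b$ and $c_g=0$ for $g>m$.

(b) The assumption gives $\|c_1\|\lesssim M^{-2}$, $\|c_g\|\lesssim M^{-4}$ for $g\ge2$, and $\|c_g\|\lesssim M^{-6}$ for $g>m$. Also, (3) holds with errors $\lesssim M^{-6}$. Claim 1 follows from (2) at an index $l$ with $\beta_{jl}=0$.

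If $n_j\le D-2$, subtracting (2) at two such indices gives $c_{1j}\lesssim M^{-4}$. Suppose fewer than $k$ groups have $n_j\ge D-1$, and let $f$ be the product of $x-j$ over them. Then $\mathcal L_1(f)\lesssim M^{-4}$. But $\deg f<k$, so (3) gives $\mathcal L_1(f)-f(0)M^{-3}\lesssim M^{-6}$. Since $|f(0)|\ge1$, this is a contradiction, and claim 2 follows.

For $j\notin U$, the polynomial (2) vanishes at $m+1$ or more of the points $0,\dots,D-1$. Its part of degree at most $m$ is $\lesssim M^{-6}$ there, so interpolation gives $c_{gj}\lesssim M^{-6}$ for all $g$. Hence (4) holds with error $\lesssim M^{-6}$. Passing through the layers multiplies errors by at most $(4mq^q)^m=2^{O(p^2)}$. Thus $M^{-5}$ times a power of $\omega_U$ times the output of node $m$ is $\lesssim M^{-6}$. This output is an integer, so it is zero. ∎

The next lemma makes the noise fitted by a model depend essentially only on its dimension. Subscripts $\le\nu$ and $>\nu$ denote the first $\nu$ and the remaining coordinates.

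**Lemma 2.** *Fix at most $2^{p+2}$ subspaces of $\mathbf R^N$. Let $G$ be an $N\times N$ matrix with iid entries uniform on $\{1,\dots,8^p\}$. Put $\Lambda=16^pN$ and $\Gamma=\operatorname{diag}(\Lambda^{N-1},\dots,\Lambda,1)G$. With probability at least $1-2^{-p}$, for each of these subspaces $E$, with $\nu=\dim E$, and all $x\in E$,*
$$\|(\Gamma x)_{\le\nu}\|\ge\|x\|,\qquad\|(\Gamma x)_{>\nu}\|\le2^{-p}\|(\Gamma x)_{\le\nu}\|.$$

**Proof.** Let $G_i$ be the rows of $G$. For $i\le\nu$, choose a unit vector $w_i\in E$ orthogonal to the other $\nu-1$ of the first $\nu$ rows, as a function of those rows. Some coordinate of $w_i$ has modulus at least $N^{-1/2}$. Conditioning on all entries except the corresponding entry of $G_i$ gives
$$P(|G_iw_i|<\sqrt N)\le(2N+1)8^{-p}.$$
A union bound excludes all these events with the stated probability.

The $w_i$ then form a basis of $E$, and $x=\sum_{i\le\nu}w_i\,(G_ix)/(G_iw_i)$. Hence $\|x\|\le\|(Gx)_{\le\nu}\|$ and $\|(\Gamma x)_{\le\nu}\|\ge\Lambda^{N-\nu}\|x\|$. Finally, $\|(\Gamma x)_{>\nu}\|\le\Lambda^{N-\nu-1}8^pN\|x\|$. ∎

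**Proof of Proposition 1.** Apply Lemma 2 to $\mathbf R^N$ and to all spaces $\Psi\mathbf R^J$ and $\Psi\mathbf R^J+\mathbf R\psi_0$. Define
$$X\beta=(c_0,\ \Gamma\Psi\beta),\qquad\psi=\Gamma\psi_0.$$
We have $\|\Gamma\|=2^{O(p^2)}$, so all entries have $O(p^4)$ bits and are computable in polynomial time.

(i) Take $\beta^*$ from Lemma 1(a). It has the required support and mean. Since $\|X\beta\|^2\ge\|c_0\|^2+\|\Psi\beta\|^2$, formula (2) gives
$$|\beta_{jl}|\le(1+2^DM^{-2})\|X\beta\|\quad\text{for every }\beta.$$
This proves full rank. Applied to $\beta^*-\beta$, it proves the bound on $\delta_p$.

(ii) Put $\nu_0=k(D-1)$. Since $P(\chi_l^2>lr/4)\le(\sqrt2e^{-r/16})^l$, with probability $1-o(1)$ we have
$$\|\zeta\|\le p,\qquad\sum_{i=\nu_0+1}^{\nu_0+l}\zeta_i^2\le lr/4\quad(1\le l\le N-\nu_0).\tag{5}$$

The space $\Psi\mathbf R^{T_S}$ has dimension $\nu_0$. By Lemma 2 there is $\beta'$ supported on $T_S$ with $(\Gamma\Psi\beta')_{\le\nu_0}=\zeta_{\le\nu_0}$ and $\|(\Gamma\Psi\beta')_{>\nu_0}\|\le p2^{-p}$. Adding constants on groups, we can also make $\beta^*+\beta'$ fit $z_j$ exactly for $j\in S$. Therefore
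$$R_{T_S}\le\sum_{j\notin S}z_j^2+\sum_{i>\nu_0}\zeta_i^2+o(1).\tag{6}$$

Suppose $J\ne T_S$ and $\mathrm{GIC}(J)\le\mathrm{GIC}(T_S)$. Then $R_J\le3p^2$, so the LS fit $\beta$ in $J$ satisfies
$$\|\Psi\beta-\psi_0\|\le\|\Gamma(\Psi\beta-\psi_0)\|\le3p.$$
Thus Lemma 1(b) applies. Let $S'\subseteq U$ be the set of full groups, and put
$$\nu=\dim\Psi\mathbf R^J=|J|-|S'|=\sum_j\min(n_j,D-1).$$
By claim 2, $\Delta=\nu-\nu_0\ge0$. Claim 1, together with Lemma 2 for $\Psi\mathbf R^J+\mathbf R\psi_0$, gives
$$R_J\ge\sum_{j\notin S'}z_j^2+\sum_{i>\nu+1}\zeta_i^2-o(1).$$
Write $V(S)=\sum_{j\in S}(z_j^2-r)$. Using (5) and (6), we obtain
$$\mathrm{GIC}(J)-\mathrm{GIC}(T_S)\ge V(S)-V(S')+\tfrac34r\Delta-\tfrac14r-o(1).$$

The right side is positive in each of the three possible cases.

- If $|U|>k$, then $\Delta\ge(D-m)(|U|-k)$. Regularity gives $V(S')-V(S)\le\lambda^2(|U|-k+\sqrt D)$, which is of smaller order.
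- If $U=S$, then $V(S)-V(S')\ge r|S\setminus S'|$. Moreover, $S'\ne S$ or $\Delta\ge1$.
- If $|U|=k$ and $U\ne S$, then $U\in\mathcal F$, so $U$ is not a rival. Hence $V(S')\le\sum_U(z_j^2\vee r)-kr\le V(S)-r$.

This contradiction proves (ii). ∎

**Proof of Proposition 2.** Draw $(b,z)$ and discard $b$. Draw $k\in\{1,\dots,q\}$, $u$ and $h_1,\dots,h_q$ uniformly and independently. Construct $(X,\psi)$ and call $\hat T$ with response $(z,\psi+\zeta)$. If it returns a set $T_U$, output $H(U)$.

To implement this, round $b$ to $p^2$ binary places, draw the normal variables to $p^2$ places, and supply later digits by fair coins. This changes the law by at most $2^{-p}$ in total variation.

Let $u_S=v^*\prod_{j\in S}h_j$. Let $f(S,z,h)$ be the probability that the call returns $T_S$ given $z$, $h$, $k=|S|$ and $u=u_S$. In that event the output is $v^*$. These events are disjoint for different $S$, so the success probability is at least
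$$\frac1{q2^d}\,\mathbf E_{z,h}\sum_{S\ne\emptyset}f(S,z,h)\ \ge\ \frac1{q2^d\pi_0}\,\mathbf E_{z,h}\sum_SP(S\mid z)\,1_{\mathcal E}(S,z)\,f(S,z,h).$$
The last expectation equals $P'(\mathcal E,\hat T=T_S)$. Here $P'$ is the experiment that retains $b$ and sets $k=|S|$, $u=u_S$.

Under $P'$ we have $S\in\mathcal F$. A rival $U$ belongs to $\mathcal F$ only if $\prod_{j\in U\triangle S}h_j=(1,\dots,1)$, which has probability $2^{-d}$ given $(S,z)$. Let $\mathcal G$ be the event that the construction in Proposition 1 succeeds. Part (ii) of that proposition gives
$$P'(\mathcal E,\mathcal G,\hat T_E=T_S)\ge(1-o(1))P(\mathcal E).$$

Now condition on $(b,h,G)$ such that $\mathcal G$ holds and $1\le|S|<p^\vartheta/D$. By part (i), the response is within total variation $2^{-p}$ of that of a problem in $\mathcal M_p$. Hence
$$P'(\mathcal E,\mathcal G,\hat T_E=T_S\ne\hat T)\le e_p(\hat T)+2^{-p}.$$
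Subtracting completes the proof. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 1.** If $\hat T_E=T$ and the searched family contains $T$, the selector returns $T$. It suffices to bound the probability that the family misses $T$. Put $\lambda_p=\sqrt{2\log p}$.

(i) By a union bound, with probability tending to one, $|a_j^T\varepsilon|\le\lambda_p$ for all $j\notin T$ and $|a_j^T\varepsilon|<(\sqrt\rho-1)\lambda_p$ for all $j\in T$. The ordering is then correct.

(ii) Fix $0<\alpha'<\alpha$ and $1<s_*<\sqrt\rho-\sqrt\vartheta$. There is $\gamma>0$ such that
$$(\sqrt\rho-s)^2-\vartheta\ge\alpha'(1-s^2)_++2(1+\alpha')\gamma\qquad(0\le s\le s_*),\tag{7}$$
$$s^2-1\ge\alpha'\big(\vartheta-(\sqrt\rho-s)^2\big)_++2(1+\alpha')\gamma\qquad(s_*\le s\le\sqrt\rho).\tag{8}$$
Indeed, the left sides are positive on these compact intervals, so it suffices to check the inequalities with $\alpha'=\alpha$ and $\gamma=0$. Then (7) follows from (1). For (8) we may assume $x=\sqrt\rho-s<\sqrt\vartheta$. Put $s'=\sqrt{1-\vartheta+x^2}\in[x,1]$, apply (1) at $s'$, and use
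$$s^2-1-\big[(\sqrt\rho-s')^2-\vartheta\big]=2(s'-x)(\sqrt\rho-s'-x)\ge0.$$

*Weights.* Consider a walk with $k=t$, and call $g=y'-X\beta^*$ its state. A state is *good* if the first $t$ predictors form $T$. The move $(j,v)$ takes $g$ to $g-va_j$. If $j$ has rank $t+i$ or $t+1-i$, where $i\ge1$, the walk makes this move with probability at least $c/i$, where $c=\log^{-3}p$.

Define a reference law $\pi$ on moves. Choose $T$ or its complement with equal probability, choose $j$ uniformly in that set, and choose $v$ as in the walk. Put
$$w_g(j,v)=\pi(j,v)e^{va_j^Tg-v^2/2},\qquad Z_0=1,\qquad Z_l(g)=1+\sum_{j,v}w_g(j,v)Z_{l-1}(g-va_j).$$
Along a fixed sequence of moves whose vectors $va_j$ sum to $h$, the exponentials multiply to $\exp(h^Tg-\|h\|^2/2)$. Hence $\mathbf EZ_l(\varepsilon)=l+1$.

If $|a_j^Tg|\ge s\lambda_p$ with $0\le s\le\sqrt\rho$, we use the move $v=\operatorname{sign}(a_j^Tg)\lfloor s\lambda_p\rfloor$. Uniformly in $s$, its weight is at least $p^{s^2-1-o(1)}$ for $j\notin T$, and at least $p^{s^2-\vartheta-o(1)}$ for $j\in T$.

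*Useful moves.* We claim that every state which is not good has a nonempty set $\mathcal N$ of moves and a number $x\in(0,1]$ such that each move in $\mathcal N$ has
$$\text{walk probability}\ge\frac{cx}{|\mathcal N|},\qquad\text{weight}\ge\frac{2p^\gamma x^{-\alpha'}}{|\mathcal N|}.\tag{9}$$

Let the first true predictor after rank $t$ have rank $t+i$ and statistic $|a_j^Ty'|=s\lambda_p$. Suppose first that $s\le s_*$, and put $i_*=p^{(1-s^2)_++2\gamma}$.

- If $i\le i_*$, use this predictor alone, with $x=1/i$. It has $|a_j^Tg|\ge(\sqrt\rho-s)\lambda_p$, so (7) gives (9).
- If $i>i_*$, use the $i-1$ spurious predictors at ranks $t+1,\dots,t+i-1$, with $x=1$. Each has $|a_j^Tg|\ge s\lambda_p$, hence weight at least $p^{2\gamma-o(1)}/i_*$.

Otherwise, take the last spurious predictor among the first $t$, and now denote its rank by $t+1-i$. Its statistic exceeds $s_*\lambda_p$. Redefine $s$ as the smaller of $\sqrt\rho$ and this statistic divided by $\lambda_p$. Put $i_*=p^{(\vartheta-(\sqrt\rho-s)^2)_++2\gamma}$.

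- If $i\le i_*$, use this predictor alone, with $x=1/i$, and apply (8).
- If $i>i_*$, use the $i-1$ true predictors that follow it, with $x=1$. Each has $|a_j^Tg|\ge(\sqrt\rho-s)\lambda_p$, hence weight at least $p^{2\gamma-o(1)}/i_*$.

This proves the claim.

*Induction.* Let $Q_l(g)$ be the probability of reaching a good state from $g$ within $l$ moves. We show that
$$Z_l(g)<p^{\gamma l}\quad\Longrightarrow\quad Q_l(g)\ge(c/2)^lZ_l(g)^{-1/\alpha'}.\tag{10}$$
This is vacuous for $l=0$. It holds at good states because $Z_l\ge1$. At any other state, (9) and Markov's inequality show that at least half of the moves in $\mathcal N$ lead to states with
$$Z_{l-1}\le p^{-\gamma}x^{\alpha'}Z_l(g)<p^{\gamma(l-1)}.$$
By induction, $Q_l(g)\ge(cx/2)(c/2)^{l-1}(x^{\alpha'}Z_l(g))^{-1/\alpha'}$, which is (10).

Fix $0<\kappa'<\kappa$ and an integer $l>\alpha'\kappa'/\gamma$. Except with probability $(l+1)p^{-\alpha'\kappa'}$, we have $Z_l(\varepsilon)\le p^{\alpha'\kappa'}$. Each walk with $k=t$ then records $T$ with probability at least $p^{-\kappa'-o(1)}$. All of them fail with probability at most $\exp(-p^{\kappa-\kappa'-o(1)})$. Let $\alpha'\uparrow\alpha$ and $\kappa'\uparrow\kappa$. ∎

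The lower bounds use the following estimate. For a regular pair, any $w>0$ and any $\tau$,
$$\#\{\text{rivals}\}\le e^{wr}\prod_{j\notin S}\big(1+e^{w((z_j^2\vee r)-\tau^2)}\big)\prod_{j\in S}\big(1+e^{w(\tau^2-z_j^2)}\big).\tag{11}$$
To see this, expand the products. For a rival $U$, consider the term indexed by $U\triangle S$. The factors involving $\tau$ cancel because $|U|=|S|$, so the term exceeds $e^{-wr}$.

**Proof of Theorem 2.** We choose a prior whose posterior nearly agrees with the weights in (11).

*The prior.* Fix a rational $B\in(1,1+\sqrt\vartheta)$ with $B^2>\rho$. For small rational $\eta$ and $\gamma$, put $\xi=\eta/(2B)$ and
$$\vartheta'=1+(B+\eta)^2(1-1/B)-B(1-\gamma).$$
As $\eta,\gamma\downarrow0$, we have $\vartheta'\downarrow(B-1)^2\in(0,\vartheta)$. Choose first $\eta$ and then $\gamma$ so that
$$(B-\eta)^2>\rho(1+\eta),\quad\vartheta'+\eta<\vartheta,\quad\gamma<\frac\eta{10},\quad B\gamma<\min\Big\{\frac{\eta^2}{4B},(B-1)\xi\Big\}.$$

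Let $\tau^2=(1-\gamma)\lambda^2$ and $I=\{x:(B-\eta)\lambda\le|x|\le(B+\eta)\lambda\}$. Take the law of $b_j$ proportional to a unit mass at zero plus the measure with density
$$(2\pi B)^{-1/2}\exp\{(1-1/B)x^2/2-B\tau^2/2\}\,1_I(x).$$
This law can be sampled to the required precision in polynomial time, by inverting its distribution function. Its nonzero values satisfy the signal condition of Proposition 2. The continuous part has mass $q^{\vartheta'-1+o(1)}$, so $1\le|S|<p^\vartheta/D$ with probability tending to one.

Completing the square shows that the posterior odds of $j\in S$ are $W(z_j)$, where
$$W(z)=e^{B(z^2-\tau^2)/2}P_I(z),\qquad P_I(z)=P\big(N(Bz,B)\in I\big).$$
Up to a common constant factor $1-o(1)$, the density of $z_j$ jointly with $j\notin S$ is $\varphi$, and jointly with $j\in S$ it is $\varphi W$. Also,
$$q\varphi(z)e^{B(z^2-\tau^2)/2}\le q^{B\gamma}e^{-(B-1)(\lambda^2-z^2)/2}.\tag{12}$$

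*Regularity.* By (12), the expected number of $j\in S$ with $|z_j|<\lambda$ is at most $2\lambda q^{B\gamma}=o(\sqrt D)$. The expected number with $z_j^2<2r$ is at most $q^{B\gamma-(B-1)+o(1)}\to0$. The other conditions follow from normal tail bounds. So $(S,z)$ is regular with probability tending to one.

*Rivals.* We have
$$\frac1{P(S\mid z)}=\prod_{j\notin S}(1+W(z_j))\prod_{j\in S}(1+1/W(z_j)).$$
Apply (11) with $w=B/2<1$. Since $P_I\le1$, the number of rivals is at most $e^{r+\Sigma}/P(S\mid z)$, where
$$\Sigma=\sum_{j\notin S}\big(e^{B((z_j^2\vee r)-\tau^2)/2}-W(z_j)\big)\ge0.$$

For $(1-\xi)\lambda\le|z|\le\lambda$, the point $Bz$ is at distance at least $\eta\lambda/2$ from the complement of $I$. Hence $1-P_I(z)\le q^{-\eta^2/(4B)}$. By (12), this range contributes at most $q^{B\gamma-\eta^2/(4B)+o(1)}$ to $\Sigma$ in expectation. The range $|z|<(1-\xi)\lambda$ contributes at most $q^{B\gamma-(B-1)\xi+o(1)}$, since $e^r=q^{o(1)}$. Regular pairs have no other terms. Therefore, with probability tending to one,
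$$\#\{\text{rivals}\}\le e^{r+1}/P(S\mid z).\tag{13}$$

*Concentration.* The variable $Y=-\log P(S\mid z)$ is a sum of $q$ iid terms $Y_j$. For $i=1,2$,
$$\mathbf EY_1^i=(1-o(1))\int\varphi\,\big[\log^i(1+W)+W\log^i(1+1/W)\big].$$
As $B>1$, the bracket is at most a constant times $W^{1/B}$. Moreover, $q\varphi W^{1/B}\le q^\gamma P_I^{1/B}$ and $\int P_I^{1/B}=O(\lambda)$. So the mean and variance of $Y$ are at most $q^{\gamma+o(1)}$. On $[\tau,\tau+1/\lambda]$ we have $W\ge1/2$, which gives $\mathbf EY\ge q^{\gamma-o(1)}$.

*The reduction.* Given a satisfiable 3-CNF formula of length $L$, set $q=\lceil L^{1.1/\gamma}\rceil$. Then $\mathbf EY=L^{1.1+o(1)}$. By Chebyshev's inequality, $|Y-\mathbf EY|\le L^{0.6}$ with probability tending to one. Let $\mathcal E$ be the event that this inequality, (13), regularity and the bounds on $|S|$ all hold. Then $P(\mathcal E)\to1$.

Guess the integer
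$$d=\lceil(\mathbf EY+2L^{0.6})/\log2\rceil\in[L,L^2].$$
Apply isolation to the formula, and pad it to $d$ variables, forcing the new variables to equal $1$. The result is a branching program of size $O(L^2)\le D^{1/5}$.

On $\mathcal E$ there are $o(2^d)$ rivals. We may take $\pi_0=\exp(-\mathbf EY+L^{0.6})$, so that $2^d\pi_0\le2\exp(3L^{0.6})$.

Suppose $\limsup e_p(\hat T)<1$. Proposition 2 then gives a polynomial-time algorithm that finds a satisfying assignment with probability at least
$$L^{-O(1)}\exp(-3L^{0.6})\ge2^{-L^{2/3}}$$
for large $L$. Short formulas are solved by enumeration. By Drucker's theorem, this contradicts (H1). ∎

**Proof of Theorem 3.** In both parts $q$ is exponential in $d$. Programs too large for Section 3 after isolation have size $2^{\Omega(d)}$, and enumeration solves them in time $|\mathcal B|^{O(1)}$. Isolation costs a factor $O(d)$ in repetitions. So it suffices to treat programs of size at most $D^{1/5}$ with one accepted input.

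(i) Take a small rational $\eta$, and rationals $\rho'>\rho(1+\eta)$ and $0<\vartheta'<\vartheta-\eta$. Put $\alpha'=\alpha(\rho',\vartheta')$ and $s=\sqrt{\rho'}/(1+\alpha')<1$. Choose an integer $\ell$ such that $K=\ell(1-s^2)$ satisfies
$$(1+\eta)\kappa+1<K\le(1+\eta)\kappa+2.$$
Set $q=\lceil2^{d/(K+1)}\rceil$. Let $b_j=\sqrt{\rho'}\lambda$ with probability $q^{\vartheta'-1}$, and $b_j=0$ otherwise. Define $\tau$ by $e^{\tau^2/2}=qe^r$.

Call $j$ *weak* if $j\in S$ and $z_j\in[s\lambda,s\lambda+1]$. Let $\mathcal E$ be the event that exactly $\ell$ indices are weak and that the remaining indices satisfy the following conditions:

- $|z_j|\le\lambda$ outside $S$, and $\lambda<z_j\le\sqrt q$ in $S$;
- at most $2q^{\vartheta'}$ of them are in $S$;
- summing over them, $\sum_{j\notin S}e^{((z_j^2\vee r)-\tau^2)/2}+\sum_{j\in S}e^{(\tau^2-z_j^2)/2}\le1$.

For $q-\ell$ independent indices, these conditions exclude weakness and hold with probability tending to one. For the first, use $(\sqrt{\rho'}-1)^2>\vartheta'$. For the third, truncate the sums to the ranges in the first condition. Their means are at most
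$$(\lambda+e^{r/2})e^{-r}\qquad\text{and}\qquad q^{1+\vartheta'-\min_{x\ge1}\{x^2+(\sqrt{\rho'}-x)^2\}+o(1)}.$$
The minimum is $1+(\sqrt{\rho'}-1)^2$ if $\rho'\le4$, and $\rho'/2$ otherwise. In both cases it exceeds $1+\vartheta'$, so both means tend to zero.

An index is weak with probability $q^{\vartheta'-1-(\sqrt{\rho'}-s)^2+o(1)}$. By (1),
$$P(\mathcal E)=q^{-\ell((\sqrt{\rho'}-s)^2-\vartheta')+o(1)}=q^{-\alpha'K+o(1)}.$$
The posterior odds at a weak index are
$$q^{\vartheta'-1+2\sqrt{\rho'}s-\rho'+o(1)}=q^{-(1+\alpha')(1-s^2)+o(1)}.$$
So we may take $\pi_0=q^{-(1+\alpha')K+o(1)}$. On $\mathcal E$ the pair is regular and $1\le|S|<p^\vartheta/D$. Inequality (11) with $w=1/2$ gives at most $q^{K+o(1)}=o(2^d)$ rivals.

Suppose $e_p(\hat T)\le P(\mathcal E)/2$ for all large $q$. By Proposition 2, one trial succeeds with probability at least $q^{-2-o(1)}$. Repetition solves $\mathcal B$ in time $q^{2+(1+\eta)\kappa+o(1)}$. Since $2+(1+\eta)\kappa<K+1$, this contradicts (H2).

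Hence, infinitely often,
$$e_p(\hat T)\ge q^{-\alpha'K-o(1)}\ge p^{-\alpha'(\kappa+2)-o(1)}.$$
Let $\eta\to0$ and $(\rho',\vartheta')\to(\rho,\vartheta)$, and take a diagonal subsequence.

(ii) Put $k=\lfloor\kappa\rfloor+1$, and choose a rational $\eta\in(0,\vartheta)$ with $(1+\eta)\kappa<k$. After padding, split the $d$ variables into $k$ equal blocks. Index the $q=k2^{d/k}$ groups by pairs consisting of a block and an assignment to it. Let $h_j$ equal that assignment on its block and $1$ elsewhere, and let $u=(1,\dots,1)$. Exactly one $S\in\mathcal F$ contains one group from each block.

Put $b_0=\lceil\sqrt{2\rho\log p}\,\rceil+1$. Take $X$ and $\beta^*$ from the proof of Proposition 1 with $b=b_01_S$. For each block, append to $X$ the row $\beta\mapsto M\sum c_{0j}$, summing over the groups of that block. These rows have the known mean $Mb_0$ and do not decrease $\delta_p$. With penalty $r=p^2$, the problem belongs to $\mathcal M_p$.

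With probability at least $1-e^{-p}$ we have $\|\varepsilon\|<p$. On this event, any $J$ with $\mathrm{GIC}(J)\le\mathrm{GIC}(T_S)$ has $|J|\le kD$, and its fit satisfies $\|X(\beta-\beta^*)\|\le p^2$. So Lemma 1(b) applies, and every block sum of $c_0$ is $b_0+o(1)$. By claim 1, every block contains a full group. These groups exhaust $J$, and claim 3 gives $J=T_S$. Thus $P(\hat T_E\ne T)\le e^{-p}$.

Now feed $\hat T$ a normal response with identity covariance and mean $(0,\psi,Mb_0,\dots,Mb_0)$. This response can be generated without knowing $S$. If, for all large instances, $\hat T$ returned $T_S$ with probability at least $1/2$, we could solve $\mathcal B$ in time $2^{((1+\eta)\kappa/k+o(1))d}$, contrary to (H2).

So for infinitely many $p$ there is such a design on which $\hat T\ne T_S$ with probability at least $1/2$. The true mean differs from the simulated one by a vector of length at most $b_0\sqrt k+1$. By the Neyman–Pearson lemma, under the true law
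$$P(\hat T\ne T)\ge\bar\Phi(b_0\sqrt k+1)=p^{-\rho k-o(1)}\ge p^{-\rho(\kappa+1)-o(1)}.\qquad∎$$
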